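\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\M}{\mathcal{M}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\dist}{\mathrm{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Label complexity and finite-label limit of the weighted nonlocal Laplacian on random point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many labels the weighted nonlocal Laplacian (WNLL) needs on a random point cloud $P$ drawn from a closed manifold of dimension $k\ge3$. For monotone kernels with bandwidth $\delta$ above the connectivity scale, we bound the mean error on the labeled region from above and below in terms of an explicit total capacity. With the weight $\mu\sim|P|/|S|$, the critical number of labels $|S|$ is $\delta^{2-k}$ for compactly supported kernels, and it falls to order one for kernels with tail $t^{-\alpha}$, $k<\alpha<k+2$. For Student kernels in this range, WNLL with its original weight is well posed for any fixed set of labels. As $|P|\to\infty$ and $\delta\to0$, the solution converges uniformly, with an algebraic rate and no lower bound on $\delta$, to a continuous function that takes the labeled values. Uniform convergence also holds on a sparse graph, for $\delta$ well above the connectivity scale, when only the edges to the labels have a suitably normalized power tail. There any exponent $\alpha>2$ works, whatever $k$ is.
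\end{abstract}

\section{Introduction}

This paper is about the weighted nonlocal Laplacian (WNLL) when the labels are too few to cover the data. Let $P\subset\R^d$ be a set of $n$ unlabeled points, and let $S$ be a set of $m$ points at which values $b(s)$ are given. WNLL, introduced by Shi, Osher and Zhu \cite{SOZ}, extends $b$ to $P$ by minimizing
\[
\sum_{x\in P}\sum_{y\in P\cup S}w(x,y)(u(x)-u(y))^2+\frac{n+m}{m}\sum_{x\in S}\sum_{y\in P\cup S}w(x,y)(u(x)-u(y))^2
\]
subject to $u=b$ on $S$. For a radial weight function $w$, the minimizer solves the linear system
\begin{equation}\label{eq:wnll}
\sum_{y\in P}R(|x-y|)\,(u_n(x)-u_n(y))+\mu\sum_{s\in S}K(|x-s|)\,(u_n(x)-b(s))=0,\qquad x\in P,
\end{equation}
with $R=K=w$ and $\mu=1+n/(2m)$. The choice $\mu=1$ gives the graph Laplacian \cite{ZGL}. As in \cite{SWO}, we allow two kernels and a general weight $\mu>0$.

For data on a $k$-dimensional manifold and compactly supported kernels of bandwidth $\delta$, two extreme cases are understood. Shi, Wang and Osher \cite{SWO} obtain an $O(\delta)$ error when $\mu\gtrsim n/m$ and the kernel neighborhoods of the labels cover the labeled region. This takes $m\gtrsim\delta^{-k}$ labels, and they leave sparser labels open. Calder and Slep\v{c}ev \cite{CS} show that for fixed $m$ the solution degenerates to a constant, as it does for the graph Laplacian \cite{NSZ}. For the graph Laplacian, Calder, Slep\v{c}ev and Thorpe \cite{CST} located the transition at $m\sim n\delta^2$, under additional lower bounds on $\delta$.

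The degeneracy has led to other models for fixed $m$. These include the $p$-Laplacian with $p>k$ \cite{ST,Calder}, powers of the Laplacian of order greater than $k/2$ \cite{WT}, and reweighting all edges by $\dist(x,S)^{-a}$ with $a>k-2$ \cite{CS,DS}. Each needs an exponent that grows with $k$, and the limit in \cite{CS} comes without a rate. Lipschitz learning has uniform rates \cite{BCR}, but it is nonlinear and its limit does not see the density of the data. Poisson learning \cite{CCTS} has $L^1$ rates \cite{BCMHY}, but its limit is unbounded at the labels.

We show that the number of labels WNLL needs is decided by the tail of the kernel. If the tail is heavy enough, the original model with the original weight does not degenerate at all.

\subsection{Main Result}

\begin{assumption}\label{as:data}
\begin{itemize}
\item[]
\item \rm The manifold: $\M\subset\R^d$ is a closed connected $C^\infty$ submanifold of dimension $k\ge3$, scaled to have Euclidean diameter $1$.
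\item The point cloud: $P$ consists of $n$ independent samples from $\mathrm{d}p=\rho\dd\mathrm{vol}$, where $\rho$ is smooth and positive.
\end{itemize}
\end{assumption}

Let $p_n$ be the empirical measure of $P$ and $B(x,r)=\{y\in\M:|x-y|\le r\}$. By \cite[Theorem 2]{GGHS}, there is a constant $A$ such that, with probability at least $1-Cn^{-2}$, some map $T:\M\to P$ satisfies
\begin{equation}\label{eq:T}
T_\#p=p_n,\qquad \sup_{x\in\M}|Tx-x|\le\ell:=A\left(\frac{\log n}{n}\right)^{1/k}.
\end{equation}
We then call $P$ \emph{regular}. Almost surely, $P$ is regular for all large $n$. Up to a constant, $\ell$ is the connectivity scale. Throughout, $n$ is large, and $C,c$ denote positive constants that do not depend on $n$ or $\delta$. We write $a\asymp a'$ if $ca\le a'\le Ca$.

Our first result concerns general kernels and random labels.

\begin{assumption}\label{as:kernel}
\begin{itemize}
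\item[]
\item \rm The kernels: $R,K:[0,1]\to[0,\infty)$ are nonincreasing and left-continuous, and may depend on $n$. For a fixed constant $A_0$,
\[
0<R(0)\le A_0R(4\ell),\qquad 0<K(0)\le A_0K(4\ell).
\]
\item The labels: $\DD\subset\M$ is the closure of a nonempty open set with smooth, possibly empty, boundary. $S$ consists of $m$ independent uniform samples from $\DD$, independent of $P$.
\end{itemize}
\end{assumption}

The condition on the kernels says that their bandwidth is at least of order $\ell$. Define
\[
\psi(r)=\int_0^1\min\Big\{1,\frac{t^2}{r^2}\Big\}R(t)\,t^{k-1}\dd t,\qquad \chi(r)=\int_r^1K(t)\,t^{k-1}\dd t .
\]
The function $\psi$ is nonincreasing and $r^2\psi(r)$ is nondecreasing. Hence there is a unique $r_*\in(0,1)$ with
\begin{equation}\label{eq:rstar}
n\,r_*^k\,\psi(r_*)=\mu\,\chi(r_*),\qquad\text{and we set}\qquad \Lambda=\frac{m\,r_*^k\,\psi(r_*)}{\psi(1)} .
\end{equation}
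One may think of $r_*$ as the effective radius of a label and of $\Lambda$ as the total capacity of the labels, as in the theory of perforated domains \cite{CM}. We also put
\[
\lambda_n=\frac{\mu m}{n},\qquad \Theta(\e)=\frac{\lambda_n}{\psi(1)}\int_\e^1K(t)\,t^{k+1}\dd t,\qquad
\Err=\sup_{b}\int_\DD|u_n-b|\dd p_n ,
\]
where the supremum is over $1$-Lipschitz functions $b$ on $\M$. Expectations are taken over $S$, with $P$ fixed.

\begin{theorem}\label{thm:labels}
Under Assumptions \ref{as:data} and \ref{as:kernel}, let $P$ be regular. The following hold with constants depending only on $\M,\rho,\DD,A_0$.
\begin{itemize}
\item[\rm(i)] For every $\e\in[0,1]$, $\ \EE\,\Err\le2\e+C\sqrt{(1+\Theta(\e))/\Lambda}$.
\item[\rm(ii)] For every set $S$ of $m$ points and every $b$, $\ \min_{a\in\R}\int(u_n-a)^2\dd p_n\le C\Lambda\max_S|b|^2$.
\item[\rm(iii)] For every set $S$ of $m$ points, $\Err\ge cr$ whenever $32\ell\le r\le1$ and $\psi(r)\ge C\Lambda\psi(1)$.
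\end{itemize}
In particular, suppose that as $n\to\infty$, $\Theta(\e)$ stays bounded for each $\e>0$ and
\[
\lim_{r\to0}\liminf_{n\to\infty}\frac{\psi(r)}{\psi(1)}=\infty .
\]
Then $\EE\,\Err\to0$ if and only if $\Lambda\to\infty$.
\end{theorem}

If $K=R$, then $\Theta\le\lambda_n$. So the condition on $\Theta$ holds for every weight $\mu\le Cn/m$. For $\mu=1$ and a compactly supported kernel, $\Lambda\asymp m/(n\delta^2)$, which is the threshold of \cite{CST}. For the weight of WNLL, we obtain the following.

\begin{corollary}\label{cor:table}
In Theorem \ref{thm:labels}, let $R(t)=K(t)=\eta(t/\delta)$, $\mu\asymp n/m$ and $4\ell\le\delta\to0$, with $\eta$ and $m_c$ as in the table. Then $\EE\,\Err\to0$ if and only if $m/m_c\to\infty$. If $m/m_c\to0$ and $b$ is bounded, the variance of $u_n$ over $P$ tends to zero.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
\eta(t)&m_c\\ \hline
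\text{compactly supported, }\eta(1)>0&\delta^{2-k}\\
e^{-t^2}&\big(\delta\sqrt{\log(1/\delta)}\big)^{2-k}\\
(1+t^2)^{-\alpha/2},\quad\alpha>k+2&\delta^{-(k-2)(\alpha-k-2)/(\alpha-k)}\\
(1+t^2)^{-\alpha/2},\quad\alpha=k+2&(\log(1/\delta))^{(k-2)/2}\\
(1+t^2)^{-\alpha/2},\quad k<\alpha<k+2&1
\end{array}
\]
In the first three rows, $\EE\,\Err\asymp\Lambda^{-1/2}$ whenever $1\le\Lambda\le c\delta^{-2}$.
\end{corollary}

Thus the labels need not cover $\DD$, even for compactly supported kernels. The last row suggests that finitely many labels are enough for the Student kernels $(1+t^2)^{-\alpha/2}$ with $k<\alpha<k+2$. Our second result proves this.

Fix a nonempty finite set $S\subset\M$, values $b:S\to\R$ and a number $\lambda>0$. Let
\[
|\mu-\lambda n/m|\le1,\qquad K(t)=(\delta^2+t^2)^{-\alpha/2}.
\]
The original weight corresponds to $\lambda=1/2$. We treat two choices of $R$, each with a limit operator $\LL$ of order $2\sigma$.
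\begin{itemize}
\item[(A)] \emph{One kernel.} $R=K$, $\alpha=k+2\sigma$ with $0<\sigma<1$, and $\delta\ge0$. If $\delta=0$, the term $y=x$ in \eqref{eq:wnll} is omitted, and we use that almost surely the samples are distinct and avoid $S$. The operator is
\[
\LL v(x)=\mathrm{p.v.}\int_\M\frac{v(x)-v(y)}{|x-y|^{k+2\sigma}}\dd p(y).
\]
\item[(B)] \emph{Sparse graph.} $R(t)=\delta^{-k-2}\eta(t/\delta)$, where $\eta$ is Lipschitz and nonincreasing, $\eta(1/2)>0$, and $\eta=0$ on $[1,\infty)$. Here $\alpha>2$ is arbitrary, $\delta\ge8\ell$, $\sigma=1$, and
\[
\LL v=-\frac{c_\eta}{\rho}\,\mathrm{div}(\rho^2\nabla v),\qquad c_\eta=\frac12\int_{\R^k}\eta(|z|)z_1^2\dd z .
\]
\end{itemize}
The continuous counterpart of \eqref{eq:wnll} is
\begin{equation}\label{eq:limit}
\LL u+\sum_{s\in S}U_s\,(u-b(s))=0,\qquad U_s(x)=\frac{\lambda}{m}|x-s|^{-\alpha}.
\end{equation}
Let $\E_\infty(v,\phi)=\int(\LL v)\phi\dd p$ be the symmetric form of $\LL$, extended to $H^\sigma(\M)$. By the solution of \eqref{eq:limit} we mean the minimizer of $\E_\infty(v,v)+\sum_s\int U_s(v-b(s))^2\dd p$.

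\begin{theorem}\label{thm:finite}
Under Assumption \ref{as:data}, in cases {\rm(A)} and {\rm(B)}, equation \eqref{eq:limit} has a unique solution $u$. It is continuous on $\M$ and $u=b$ on $S$. If $P$ is regular and $\delta\le c$, then
\[
\max_{x\in P}|u_n(x)-u(x)|\le C\e_n,\qquad
\e_n=\begin{cases}(\delta+\ell)^\beta&\text{in case {\rm(A)}},\\ \delta^2+\ell/\delta&\text{in case {\rm(B)}},\end{cases}
\]
where $\beta$ is any number with $0<\beta<\min\{\sigma,1-\sigma\}$. The constants depend on $\M,\rho,S,b,\lambda,\alpha,\eta,\beta$.
\end{theorem}

Case (A) needs no connectivity condition, and one may simply take $w(x,y)=|x-y|^{-\alpha}$. By Corollary \ref{cor:table}, the bound $\alpha<k+2$ cannot be relaxed for this weight. In case (B), the matrix of \eqref{eq:wnll} differs from a sparse graph Laplacian only on the diagonal. For $\alpha=k+2$, multiplying the system by $\delta^2$ puts both kernels in the form $\delta^{-k}\times(\text{fixed profile})(t/\delta)$ used in \cite{SWO}, with $\mu\asymp n/m$.

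The scaling of $\mu$ is forced. Let $H(x)=\sum_sK(|x-s|)b(s)\big/\sum_sK(|x-s|)$ be Shepard's inverse distance interpolant \cite{Shepard}, which makes no use of $P$.

\begin{corollary}\label{cor:weight}
Take the kernels of case {\rm(A)} with $4\ell\le\delta\le1$, a regular $P$, fixed $S$ and $b$, and any weight $\mu$. If $\mu m/n\to0$, the variance of $u_n$ over $P$ tends to zero. If $\mu m/n\to\infty$, then $\int(u_n-H)^2\dd p_n\to0$.
\end{corollary}

So a smaller weight loses the labels and a larger weight loses the unlabeled data.

Theorem \ref{thm:finite} follows from a regularity result, a maximum principle and an error estimate. To state them, define for functions on $P$
\[
\E(v,\phi)=\frac12\iint R(|x-y|)(v(x)-v(y))(\phi(x)-\phi(y))\dd p_n\dd p_n,\qquad \E(v)=\E(v,v),
\]
\[
V_s(x)=\frac\mu nK(|x-s|),\qquad V=\sum_{s\in S}V_s,\qquad N(\phi)=\E(\phi)^{1/2}\,p_n(\phi\ne0)^{1/2}.
\]
Then \eqref{eq:wnll} is equivalent to
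\begin{equation}\label{eq:weak}
\E(u_n,\phi)+\sum_{s\in S}\int V_s(u_n-b(s))\phi\dd p_n=0\qquad\text{for all }\phi:P\to\R .
\end{equation}
The next three theorems are in the setting of Theorem \ref{thm:finite}.

\begin{theorem}\label{thm:reg}
Equation \eqref{eq:limit} has a unique solution, and $|u(x)-b(s)|\le C|x-s|^\alpha$ for all $s\in S$. The function $f=\sum_sU_s(b(s)-u)$ is bounded, and $\E_\infty(u,\phi)=\int f\phi\dd p$ for all Lipschitz $\phi$. In case {\rm(A)}, $u\in C^\gamma(\M)$ for all $\gamma<\min\{1,2\sigma\}$. In case {\rm(B)}, $u\in C^{1,1}(\M)$ and $|D^ju(x)|\le C\,\dist(x,S)^{-\alpha}$ for $j\le4$.
\end{theorem}

\begin{theorem}\label{thm:max}
Let $\e>0$. Suppose that $e:P\to\R$ satisfies, for all $\phi\ge0$,
\[
\E(e,\phi)+\int Ve\phi\dd p_n\le\e\Big(\int V\phi\dd p_n+N(\phi)\Big).
\]
Then $e\le C\e$ on $P$.
\end{theorem}

\begin{theorem}\label{thm:error}
There is $\bar u:P\to\R$ with $|\bar u-u|\le C\e_n$ on $P$ such that, for all $\phi\ge0$,
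\[
\Big|\E(\bar u,\phi)+\sum_{s\in S}\int V_s(\bar u-b(s))\phi\dd p_n\Big|\le C\e_n\Big(\int V\phi\dd p_n+N(\phi)\Big).
\]
\end{theorem}

By \eqref{eq:weak} and Theorem \ref{thm:error}, Theorem \ref{thm:max} applies to $e=\pm(u_n-\bar u)$ with $\e=C\e_n$. This gives Theorem \ref{thm:finite}.

Section \ref{sec:labels} proves Theorem \ref{thm:labels} and the two corollaries. Sections \ref{sec:reg}, \ref{sec:max} and \ref{sec:error} prove the last three theorems. Section \ref{sec:poincare} contains the inequalities on the point cloud that are used throughout, and Section \ref{sec:concl} concludes.

\section{Label Complexity (Theorem \ref{thm:labels})}\label{sec:labels}

From \eqref{eq:T}, for every $x\in\M$,
\begin{equation}\label{eq:vol}
p_n(B(x,r))\le Cr^k\quad(r\ge\ell),\qquad p_n(B(x,r))\ge cr^k\quad(2\ell\le r\le1).
\end{equation}
Let $\langle v\rangle_B$ be the $p_n$-average of $v$ over $B$, and let
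\[
E_r(v)=r^{-k}\iint_{|x-y|\le r}(v(x)-v(y))^2\dd p_n\dd p_n,\qquad Q(v)=\E(v)+\int Vv^2\dd p_n .
\]
We need the following theorem, which is proved in Section \ref{sec:poincare}.

\begin{theorem}\label{thm:poincare}
Let $P$ be regular, let $R,K$ be as in Assumption \ref{as:kernel}, and let $x\in\M$. For $4\ell\le r\le1$,
\begin{equation}\label{eq:poincare}
E_r(v)\le\frac{C\,\E(v)}{\psi(r)},\qquad
\big|\langle v\rangle_{B(x,r)}-\langle v\rangle_\M\big|^2\le\frac{C\,\E(v)}{r^k\psi(r)} .
\end{equation}
Let $F\in\{R,K\}$, and let $g\ge0$ be nondecreasing with $g(2t)\le4g(t)$. For $0\le r\le1$,
\begin{equation}\label{eq:sums}
\int_{|x-y|>2r}(Fg)(|x-y|)\dd p_n(y)\le C\int_r^1F(t)g(t)\,t^{k-1}\dd t .
\end{equation}
If $r\le\ell$, the restriction $|x-y|>2r$ may be dropped.
\end{theorem}

By \eqref{eq:poincare} with $r=1$, the form $\E$ vanishes only on constants. Also $V\not\equiv0$, so $Q$ is positive definite and $u_n$ is unique. Testing \eqref{eq:weak} with $(u_n-\max b)_+$ and $(\min b-u_n)_+$ gives $\min_Sb\le u_n\le\max_Sb$. Throughout this section,
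\[
\theta=\Lambda\psi(1)=m\,r_*^k\psi(r_*)=\lambda_n\chi(r_*).
\]

\paragraph{Proof of (i).}
We first construct a random variable $Z=Z(S)$ with $\EE Z^2\le C/\theta$ such that
\begin{equation}\label{eq:sampling}
\int_\DD\phi\dd p_n\le Z\,Q(\phi)^{1/2}\qquad\text{for all }\phi\ge0 .
\end{equation}
Let $\bar r=\max\{r_*,4\ell\}$ and $\tilde K=\min\{K,K(\bar r)\}$. There is a finite measure $\nu$ on $[\bar r,1]$ with $\tilde K(h)=\int\mathbf 1_{h\le t}\dd\nu(t)$. Since $\tilde K\ge K/A_0$ on $[r_*,1]$,
\[
\kappa:=\int t^k\dd\nu(t)=k\int_0^1\tilde K(h)h^{k-1}\dd h\ge c\,\chi(r_*).
\]
Let $W_s$ be the function $\tilde K(|\cdot-s|)$ divided by its $p_n$-integral, which is comparable to $\kappa$ by \eqref{eq:vol}. Put $W=\frac1m\sum_sW_s$. Then
\[
\int W\dd p_n=1,\qquad W\le \frac{CV}{\theta},\qquad
\EE W(x)\ge\frac c\kappa\int\mathbb P(|s-x|\le t)\dd\nu(t)\ge c\quad(x\in P\cap\DD).
\]

On functions of mean zero, $\|g\|_*=\sup\{\int gv\dd p_n:\E(v)\le1\}$ is a Hilbert norm. The number $\int W_sv\dd p_n$ is a convex combination of averages $\langle v\rangle_{B(s,t)}$ with $t\ge\bar r$. As $t^k\psi(t)$ is increasing, \eqref{eq:poincare} gives $\|W_s-1\|_*^2\le C/(r_*^k\psi(r_*))=Cm/\theta$. The labels are independent, so
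\[
\EE\|W-\EE W\|_*^2\le\frac1m\,\EE\|W_s-1\|_*^2\le\frac C\theta .
\]
Now \eqref{eq:sampling} follows from
\[
c\int_\DD\phi\dd p_n\le\int\phi W\dd p_n+\int\phi\,(\EE W-W)\dd p_n
\le\Big(\frac C\theta\int V\phi^2\dd p_n\Big)^{1/2}+\|W-\EE W\|_*\,\E(\phi)^{1/2}.
\]

Let $b$ be $1$-Lipschitz and $\phi=(u_n-b-2\e)_+$. Then $\E(u_n-b,\phi)\ge\E(\phi)$ and
\[
(u_n(x)-b(s))\,\phi(x)\ge\phi(x)^2-|x-s|\,\mathbf 1_{|x-s|>2\e}\,\phi(x).
\]
Insert these in \eqref{eq:weak}, and use the Cauchy--Schwarz inequality and \eqref{eq:sums} with $g(t)=t^2$. We get
\[
Q(\phi)^{1/2}\le\E(b)^{1/2}+\Big(\sum_s\int_{|x-s|>2\e}V_s|x-s|^2\dd p_n\Big)^{1/2}\le C\big(\psi(1)(1+\Theta(\e))\big)^{1/2}.
\]
The same bound holds for $(b-u_n-2\e)_+$. By \eqref{eq:sampling}, $\Err\le2\e+CZ(\psi(1)(1+\Theta(\e)))^{1/2}$. Taking expectations proves (i).

\paragraph{Proof of (ii).}
We show more generally that
\begin{equation}\label{eq:smooth}
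E_r(u_n)\le\frac{C\theta}{\psi(r)}\max_S|b|^2\qquad\text{for }\max\{r_*,4\ell\}\le r\le1 .
\end{equation}
Since $E_1(u_n)$ is twice the variance of $u_n$, the case $r=1$ is (ii).

We may assume $|b|\le1$ on $S$. If $r_*\le\ell$, let $\zeta=0$. Otherwise let $\zeta=\max_s\zeta_s$, where $\zeta_s(x)=\min\{1,(3-|x-s|/r_*)_+\}$. By \eqref{eq:vol} and \eqref{eq:sums} with $g(t)=\min\{1,t^2/r_*^2\}$, we have $\E(\zeta_s)\le Cr_*^k\psi(r_*)$. Put $\xi=1-\zeta$. Using $\E(\zeta)\le\sum_s\E(\zeta_s)$, and \eqref{eq:sums} with $g=1$, we obtain in both cases
\[
\E(\xi)\le C\theta,\qquad\int V\xi^2\dd p_n\le C\lambda_n\chi(r_*)=C\theta,\qquad\int\zeta^2\dd p_n\le Cmr_*^k .
\]
Test \eqref{eq:weak} with $u_n\xi^2$ and use the identity
\[
(a_1-a_2)(a_1\xi_1^2-a_2\xi_2^2)=(a_1\xi_1-a_2\xi_2)^2-a_1a_2(\xi_1-\xi_2)^2 .
\]
Since $|u_n|\le1$, this gives $\E(u_n\xi)\le\E(\xi)+2\int V\xi^2\dd p_n\le C\theta$. Therefore
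\[
E_r(u_n)\le2E_r(u_n\xi)+2E_r(u_n\zeta)\le\frac{C\theta}{\psi(r)}+Cmr_*^k .
\]
Finally $mr_*^k=\theta/\psi(r_*)\le\theta/\psi(r)$, which proves \eqref{eq:smooth}.

\paragraph{Proof of (iii).}
Suppose $\psi(r)\ge C_1\theta$, with $C_1$ large. Fix $r_0$ such that $\DD$ contains a ball of radius $4r_0$. Since $\psi$ is nonincreasing, we may assume $32\ell\le r\le r_0$.

If $r<r_*$, then $\psi(r)\ge C_1mr^k\psi(r)$, so $mr^k\le1/C_1$. By \eqref{eq:vol}, the part of $\DD$ at distance more than $r$ from $S$ has $p_n$-measure at least $c$. For $b=\dist(\cdot,S)$ we have $u_n=0$, and hence $\Err\ge cr$.

If $r\ge r_*$, let $Y$ be a maximal $r/2$-separated subset of $\M$ and $b=\dist(\cdot,Y)$, so that $0\le b\le r/2$. At least $cr^{-k}$ points $z\in Y$ satisfy $B(z,r)\subset\DD$. For each of them choose $z'\in\M$ with $|z-z'|=r/4$. Then $b\le r/16$ on $B(z,r/16)$ and $b\ge3r/16$ on $B(z',r/16)$. By \eqref{eq:vol},
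\[
cr\le r^{-k}\iint_{x,y\in\DD,\ |x-y|\le r}|b(x)-b(y)|\dd p_n\dd p_n\le C\int_\DD|u_n-b|\dd p_n+CE_r(u_n)^{1/2}.
\]
By \eqref{eq:smooth}, the last term is at most $CrC_1^{-1/2}$. Taking $C_1$ large proves (iii).

For the last assertion of the theorem, (i) gives $\EE\,\Err\to0$ when $\Lambda\to\infty$. If $\Lambda$ is bounded along a subsequence, then (iii) applies along it with a fixed $r>0$. This completes the proof of Theorem \ref{thm:labels}.

\paragraph{Proof of Corollary \ref{cor:table}.}
By monotonicity,
\begin{equation}\label{eq:between}
\theta\text{ lies between }mr^k\psi(r)\text{ and }\lambda_n\chi(r)\text{ for every }r\in(0,1].
\end{equation}
A common factor in $R$ and $K$ does not affect $\Lambda$, so take $R=K=\delta^{-k}\eta(\cdot/\delta)$. Put $q=m\delta^k$. If $q\ge c$, both quantities in \eqref{eq:between} are of order one at $r=c'm^{-1/k}$. Then $\Lambda\asymp1/\psi(1)\to\infty$, and also $m/m_c\to\infty$.

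Let $q\le c$. In the first row $r_*\asymp\delta$, so $\Lambda\asymp m\delta^{k-2}$. For the other rows put $L=\log(1/q)$ and $r=z\delta$. The next table gives the order of $\psi$ for $\delta\le r\le1$, the order of $\chi$ for $\delta\le r\le1/2$, a value of $z$ at which the two quantities in \eqref{eq:between} are comparable, and the resulting order of $\Lambda$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l|l|l|l}
&\psi(z\delta)&\chi(z\delta)&z&\Lambda\\ \hline
\text{Gaussian}&z^{-2}&z^{k-2}e^{-z^2}&L^{1/2}&m\delta^{k-2}L^{(k-2)/2}\\
\alpha>k+2&z^{-2}&z^{k-\alpha}&q^{-1/(\alpha-2)}&\delta^{-2}q^{(\alpha-k)/(\alpha-2)}\\
\alpha=k+2&z^{-2}\log2z&z^{-2}&(qL)^{-1/k}&(mL)^{2/k}/\log(1/\delta)\\
k<\alpha<k+2&z^{k-\alpha}&z^{k-\alpha}&q^{-1/k}/2&m^{(\alpha-k)/k}
\end{array}
\]
If $m\le\delta^{1-k}$, then $L\asymp\log(1/\delta)$, and in each row $\Lambda$ is comparable to a positive power of $m/m_c$. If $m>\delta^{1-k}$, both $\Lambda$ and $m/m_c$ tend to infinity. The conditions on $\Theta$ and $\psi$ in Theorem \ref{thm:labels} hold in every row, so the first two claims follow.

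In the first three rows $\psi(r)\asymp\psi(1)/r^2$ for $r\ge\delta$. The last claim follows from (i) with $\e=0$ and (iii) with $r=c\Lambda^{-1/2}$.

\paragraph{Proof of Corollary \ref{cor:weight}.}
Here $\psi(r)$ and $\chi(r)$ are both at most $\psi(1)/r^2$. For $\lambda_n\le m$, \eqref{eq:between} with $r=(\lambda_n/m)^{1/k}$ gives $\Lambda\le m^{2/k}\lambda_n^{1-2/k}$. The first claim then follows from (ii).

For the second claim, note that $u_n$ minimizes $\E(v)+\int V(v-H)^2\dd p_n$. Multiplying its numerator and denominator by $\prod_s(\delta^2+|x-s|^2)^{\alpha/2}$ shows that $H$ is Lipschitz, uniformly in $\delta$. So $\E(H)\le C\psi(1)\le C$ by \eqref{eq:sums}. Since $V\ge c\lambda_n$, comparison with $v=H$ gives $\int(u_n-H)^2\dd p_n\le C/\lambda_n$.

\section{The Limit Equation (Theorem \ref{thm:reg})}\label{sec:reg}

A smooth function that equals $b(s)$ near each $s$ has finite energy. Since $\sum_sU_s\ge\lambda$, the energy is coercive on $H^\sigma(\M)$ and strictly convex, so it has a unique minimizer $u$. Truncation does not increase the energy, so $\min b\le u\le\max b$. The Euler--Lagrange equation is
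\begin{equation}\label{eq:EL}
\E_\infty(u,\phi)+\sum_s\int U_s(u-b(s))\phi\dd p=0
\end{equation}
for all $\phi\in H^\sigma(\M)$ with $\sum_s\int U_s\phi^2\dd p<\infty$.

Strongly singular potentials are known to make solutions flat; see for instance \cite{DGV}. We obtain the precise order from a barrier. Fix $s\in S$ and a small $r_1>0$ such that the other labels lie outside $B(s,2r_1)$. Let $G$ be nondecreasing and smooth on $(0,\infty)$, with $G(t)=t^\alpha$ for $t\le1$ and $G$ constant for $t\ge2$. Put $g(x)=r_1^\alpha G(|x-s|/r_1)$. Since $\alpha>2$, we have $\|g\|_{C^j}\le Cr_1^{\alpha-j}$ for $j\le2$. It follows that
\[
|\LL g|\le Cr_1^{\alpha-2\sigma}.
\]
This is clear in case (B). In case (A), write $y=\exp_xz$ for $|z|\le r_1$. Pairing $z$ with $-z$ and using $|x-y|=|z|(1+O(|z|^2))$ bounds this part of the integral by $Cr_1^{2-2\sigma}\|g\|_{C^2}$. The rest is at most $Cr_1^{-2\sigma}\|g\|_\infty$.

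Let $M\ge r_1^{-\alpha}(\max b-\min b)$ and $\phi=(u-b(s)-Mg)_+$. This function vanishes outside $B(s,r_1)$ and is at most $|u-b(s)|$, so it is admissible in \eqref{eq:EL}. On $B(s,r_1)$ we have $U_sg=\lambda/m$, and the other potentials are bounded. Since $\E_\infty(u-b(s)-Mg,\phi)\ge0$, we get
\[
0\ge\int U_s\phi^2\dd p+\Big(M\Big(\frac\lambda m-Cr_1^{\alpha-2\sigma}\Big)-C\Big)\int\phi\dd p .
\]
As $\alpha>2\sigma$, we can take $r_1$ small and then $M$ large to conclude that $\phi=0$. The same argument applies to $b(s)-u$. Thus $|u(x)-b(s)|\le C|x-s|^\alpha$, and $f$ is bounded.

Let $\phi$ be Lipschitz, and let $\zeta$ be a cutoff equal to $1$ within distance $r$ of $S$ and to $0$ beyond distance $2r$. Then $\E_\infty(\phi\zeta,\phi\zeta)=O(r^{k-2\sigma})$. Using $\phi(1-\zeta)$ in \eqref{eq:EL} and letting $r\to0$ gives $\E_\infty(u,\phi)=\int f\phi\dd p$.

In case (A), we use the following consequence of \cite[Theorem 1.3]{Fall}. Let $J$ be a symmetric kernel on $\R^k$ with $0\le J(\vartheta,\vartheta')\le C|\vartheta-\vartheta'|^{-k-2\sigma}$ and with a matching lower bound on a ball. Suppose that $r^{k+2\sigma}J(\vartheta,\vartheta+r\omega)$, for $\vartheta$ in the ball and $|\omega|=1$, extends smoothly to $r=0$ and is even in $\omega$ there. Then bounded weak $H^\sigma$ solutions with bounded right-hand side belong to $C^\gamma$ on a smaller ball, for every $\gamma<\min\{1,2\sigma\}$.

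In a chart $\Phi$ of $\M$, with $a$ the density of $p$ in that chart, our kernel satisfies
\[
r^{k+2\sigma}J(\vartheta,\vartheta+r\omega)=a(\vartheta)\,a(\vartheta+r\omega)\,\Big|\int_0^1D\Phi(\vartheta+tr\omega)\,\omega\dd t\Big|^{-k-2\sigma}.
\]
This has the required form. Interactions with the complement of the chart add a bounded term to the right-hand side. Hence $u\in C^\gamma(\M)$.

In case (B), $u$ is smooth away from $S$. Let $x$ be close to $s$, and put $q=|x-s|$ and $\varrho=q^{\alpha/2}/2\le q/2$. On $B(x,\varrho)$ the function $v=u-b(s)$ satisfies $|v|\le Cq^\alpha$. It solves $(\LL+U)v=h$, where $U=\sum_{s'}U_{s'}$ and $h$ is smooth near $s$. Moreover $|D^jU|\le Cq^{-\alpha-j}\le C\varrho^{-2-j}$ there. Interior Schauder estimates at scale $\varrho$ give
\[
|D^jv(x)|\le C\varrho^{-j}(q^\alpha+\varrho^2)\le Cq^{\alpha(1-j/2)},\qquad j\le4 .
\]
The cases $j\le2$ show that $u\in C^{1,1}(\M)$, and the bound on $D^ju$ follows as well.

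\section{Maximum Principle (Theorem \ref{thm:max})}\label{sec:max}

Put $\tau=\delta+4\ell$. In both cases,
\begin{equation}\label{eq:Er}
E_r(v)\le Cr^{2\sigma}\E(v),\qquad\tau\le r\le1 .
\end{equation}
In case (B) this is \eqref{eq:poincare}, since $\psi(r)\asymp r^{-2}$. In case (A), apply \eqref{eq:poincare} to the smaller kernel $\min\{R,R(4\ell)\}$, for which $\psi(r)\ge cr^kR(r)\ge cr^{-2\sigma}$.

Next, if $p_n(\phi\ne0)=a$, then
\begin{equation}\label{eq:FK}
\int\phi^2\dd p_n\le C(a^{1/k}+\tau)^{2\sigma}Q(\phi).
\end{equation}
Indeed, let $r=C_2(a^{1/k}+\tau)$ with $C_2$ large. If $r\le1$, then by \eqref{eq:vol} $\phi$ vanishes on at least half of every ball of radius $r$. So $\int\phi^2\dd p_n\le CE_r(\phi)$, and \eqref{eq:Er} applies. If $r>1$, use $V\ge c$.

We now use Stampacchia's truncation method \cite{Stam}. For $t\ge\e$, let $a(t)=p_n(e>t)$ and $\phi=(e-t)_+$. We have $\E(e,\phi)\ge\E(\phi)$ and $(e-\e)\phi\ge\phi^2$. The hypothesis therefore gives $Q(\phi)\le\e\,Q(\phi)^{1/2}a(t)^{1/2}$. By \eqref{eq:FK},
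\[
\int(e-t)_+^2\dd p_n\le C\e^2\,a(t)\,(a(t)^{1/k}+\tau)^{2\sigma}.
\]
Let $t_0=\e$ and $t_{j+1}=t_j+C_3\e(2^{-j/k}+\tau)^\sigma$ with $C_3$ large. Chebyshev's inequality and induction give $a(t_j)\le2^{-j}$. Stop at the first $j$ with $2^{-j}\le\tau^{2k}$, and call this level $t$. Then
\[
a(t)\le\tau^{2k},\qquad t\le C\e\,(1+\tau^\sigma\log(1/\tau))\le C\e .
\]

If $\delta\le\ell$, then $\tau^{2k}<1/n$. So the set $\{e>t\}$ is empty and we are done.

If $\delta>\ell$, then $R(0)\le C\tau^{-k-2\sigma}$, while $\deg(x):=\int R(|x-y|)\dd p_n(y)\ge c\tau^{-2\sigma}$. For small $\tau$, the set $\{e>t\}$ thus contributes at most half of $\deg(x)$. Let $x$ be a maximum point of $e$, and suppose that $e(x)>t$. For $\phi=\mathbf 1_{\{x\}}$,
\[
\E(e,\phi)\ge\frac{\deg(x)}{2n}(e(x)-t),\qquad\int V(e-\e)\phi\dd p_n\ge0,\qquad N(\phi)\le\frac{\deg(x)^{1/2}}{n}.
\]
The hypothesis gives $e(x)-t\le2\e\deg(x)^{-1/2}\le C\e$. This proves Theorem \ref{thm:max}.

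\section{Error Estimate (Theorem \ref{thm:error})}\label{sec:error}

In case (A), fix $\gamma$ with $\sigma+\beta<\gamma<\min\{1,2\sigma\}$. In case (B), let $\gamma=1$. Write $\hat\phi=\phi\circ T$, and keep $\tau=\delta+4\ell$. For $\tau\le r\le2$,
\begin{equation}\label{eq:Mr}
M_r:=r^{-k}\iint_{|x-y|\le r}|\hat\phi(x)-\hat\phi(y)|\dd p\dd p\le Cr^\sigma N(\phi).
\end{equation}
To see this, note that the integrand vanishes outside a set of pairs of measure $Cr^kp_n(\phi\neq0)$. Then apply the Cauchy--Schwarz inequality and \eqref{eq:Er} at scale $\min\{2r,1\}$.

\paragraph{The function $\bar u$.}
If $\delta\ge\ell$, let $\bar u$ be the restriction of $u$ to $P$. If $\delta<\ell$, which happens only in case (A), nearby samples are joined by very heavy edges, and we make $\bar u$ constant across these edges.

By \eqref{eq:vol}, a ball of radius $\ell$ contains at most $n_0=C\log n$ samples. Join two samples if their distance is at most $\ell/n_0$. A path from $x$ that leaves $B(x,\ell)$ would visit more than $n_0$ samples in that ball. Hence every connected component has diameter at most $\ell$. On each component, let $\bar u$ be the value of $u$ at one of its points.

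In all cases $|\bar u(Tx)-u(x)|\le C\ell^\gamma$ on $\M$ and $|\bar u-u|\le C\ell^\gamma$ on $P$. In case (A) we also have, for $x,y\in P$,
\begin{equation}\label{eq:cluster}
R(|x-y|)\le C\tau^{-\alpha}\log^\alpha(1/\tau)\qquad\text{whenever }\bar u(x)\ne\bar u(y).
\end{equation}

\paragraph{The label terms.}
Since $|u(x)-b(s)|\le C|x-s|^\alpha$ and $\lambda/\lambda_n=1+O(1/n)$,
\begin{align*}
\Big|\bar u(Tx)-b(s)-\frac{U_s(x)}{V_s(Tx)}(u(x)-b(s))\Big|
&\le C\ell^\gamma+C\Big||x-s|^\alpha-\frac{\lambda}{\lambda_n}(\delta^2+|Tx-s|^2)^{\alpha/2}\Big|\\
&\le C(\ell^\gamma+\delta^2).
\end{align*}
Multiply by $V_s(Tx)\hat\phi(x)$, integrate, and sum over $s$. This gives
\[
\Big|\sum_s\int V_s(\bar u-b(s))\phi\dd p_n+\int f\hat\phi\dd p\Big|\le C\e_n\int V\phi\dd p_n .
\]
It remains to prove
\begin{equation}\label{eq:goal}
\Big|\E(\bar u,\phi)-\int f\hat\phi\dd p\Big|\le C\e_n\Big(\int V\phi\dd p_n+N(\phi)\Big).
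\end{equation}
By \eqref{eq:T},
\[
\E(\bar u,\phi)=\frac12\iint F(x,y)(\hat\phi(x)-\hat\phi(y))\dd p\dd p,\qquad F(x,y)=R(|Tx-Ty|)(\bar u(Tx)-\bar u(Ty)),
\]
where $F=0$ if $Tx=Ty$.

\paragraph{Case (B).}
Both $u$ and $\eta$ are Lipschitz, so
\[
\big|F(x,y)-R(|x-y|)(u(x)-u(y))\big|\le C\ell\,\delta^{-k-2}\,\mathbf 1_{|x-y|\le\tau}.
\]
Put $\LL_\delta u(x)=\int R(|x-y|)(u(x)-u(y))\dd p(y)$. By \eqref{eq:Mr},
\begin{equation}\label{eq:B1}
\Big|\E(\bar u,\phi)-\int(\LL_\delta u)\hat\phi\dd p\Big|\le C\frac\ell\delta N(\phi).
\end{equation}

We expand $\LL_\delta u$ in normal coordinates $y=\exp_xz$. The distance $|x-y|$ equals $|z|$, plus an even term of order $|z|^3$, plus $O(|z|^4)$. The Jacobian $j(z)$ equals $1$, plus a quadratic form, plus $O(|z|^3)$. So the weight $\omega(z)=R(|x-y|)j(z)$, which is supported in $|z|\le2\delta$, satisfies
\[
\omega(z)-R(|z|)=O(\delta^{-k}),\qquad\omega(z)-\omega(-z)=O(\delta^{1-k}).
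\]
The odd part of $(u(x)-u(y))\rho(y)$, as a function of $z$, is $O(\delta)$. Its even part is $O(\delta^2)$, because $u\in C^{1,1}$. If $u$ is $C^4$ near $x$, the even part equals its quadratic Taylor term up to $O(\delta^4\|u\|_{C^4})$. Integrating against $\omega$ gives
\[
|\LL_\delta u(x)|\le C,\qquad|\LL_\delta u(x)-\LL u(x)|\le C\delta^2\|u\|_{C^4(B(x,2\delta))}.
\]

Recall that $\LL u=f$ away from $S$. If $\dist(x,S)\ge4\delta$, Theorem \ref{thm:reg} gives $\|u\|_{C^4(B(x,2\delta))}\le CV(Tx)$. If $\dist(x,S)<4\delta$, then $V(Tx)\ge c\delta^{-\alpha}\ge c\delta^{-2}$, while $\LL_\delta u$ and $f$ are bounded. In both cases
\[
|\LL_\delta u(x)-f(x)|\le C\delta^2V(Tx).
\]
Together with \eqref{eq:B1}, this proves \eqref{eq:goal}.

\paragraph{Case (A).}
Split $\E_\infty=\E^<+\E^>$ into the contributions of pairs with $|x-y|\le\tau$ and with $|x-y|>\tau$. We first compare $\E(\bar u,\phi)$ with $\E^>(u,\hat\phi)$.

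Let $h=|x-y|$. For $h\le\tau$, \eqref{eq:cluster} gives $|F|\le C\tau^{\gamma-\alpha}\log^\alpha(1/\tau)$. For $h>\tau$, we have $|R(|Tx-Ty|)-h^{-\alpha}|\le C\tau h^{-\alpha-1}$, and hence
\[
\big|F(x,y)-h^{-\alpha}(u(x)-u(y))\big|\le Ch^{-\alpha}(\ell^\gamma+\tau h^{\gamma-1})\le C\tau^\gamma h^{-\alpha}.
\]
Summing over the dyadic scales $r=2^j\tau\le2$ and using \eqref{eq:Mr},
\begin{equation}\label{eq:A1}
\big|\E(\bar u,\phi)-\E^>(u,\hat\phi)\big|\le C\tau^\gamma\log^\alpha(1/\tau)\sum_rr^{-2\sigma}M_r\le C\tau^{\gamma-\sigma}\log^\alpha(1/\tau)\,N(\phi).
\end{equation}

The function $\hat\phi$ need not belong to $H^\sigma$, so we smooth it before using the limit equation. Let $\tilde\phi(x)$ be the average of $\hat\phi$ against the measure $(1-|x-y|/\tau)_+\dd p(y)$. The normalized averaging kernel is bounded by $C\tau^{-k}$ and has Lipschitz constant $C\tau^{-k-1}$ in $x$. Put
\[
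g(x)=\tau^{-k}\int_{B(x,2\tau)}|\hat\phi(y)-\hat\phi(x)|\dd p(y),
\]
so that $\int g\dd p\le C\tau^\sigma N(\phi)$ by \eqref{eq:Mr}. Then $\tilde\phi$ is Lipschitz, and
\[
|\tilde\phi(x)-\hat\phi(x)|\le Cg(x),\qquad|\tilde\phi(x)-\tilde\phi(x')|\le C\frac{|x-x'|}{\tau}g(x)\quad\text{for }|x-x'|\le\tau .
\]
Theorem \ref{thm:reg} with the test function $\tilde\phi$ gives
\[
\int f\hat\phi\dd p-\E^>(u,\hat\phi)=\int f(\hat\phi-\tilde\phi)\dd p+\E^>(u,\tilde\phi-\hat\phi)+\E^<(u,\tilde\phi).
\]
The first term on the right is bounded by $C\int g\dd p$. For the other two, we use $u\in C^\gamma$ and $2\sigma-1<\gamma<2\sigma$, which give
\[
\int_{|x-y|>\tau}|x-y|^{\gamma-\alpha}\dd p(y)\le C\tau^{\gamma-2\sigma},\qquad
\frac1\tau\int_{|x-y|\le\tau}|x-y|^{\gamma+1-\alpha}\dd p(y)\le C\tau^{\gamma-2\sigma}.
\]
So all three terms are bounded by $C\tau^{\gamma-2\sigma}\int g\dd p\le C\tau^{\gamma-\sigma}N(\phi)$. Since $\gamma-\sigma>\beta$, this and \eqref{eq:A1} prove \eqref{eq:goal}. Theorem \ref{thm:error} follows.

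\section{Poincar\'e Inequalities}\label{sec:poincare}

In this section we prove Theorem \ref{thm:poincare}. The main step is the comparison
\begin{equation}\label{eq:scales}
\min\{1,t^2/r^2\}\,E_r(v)\le CE_t(v),\qquad r,t\in[4\ell,1].
\end{equation}
For $t/2\le r\le t$ it is immediate. For $r<t/2$ and $|x-y|\le r$, average the inequality
\[
(v(x)-v(y))^2\le2(v(x)-v(z))^2+2(v(y)-v(z))^2
\]
over $z\in B(x,t/2)\subset B(x,t)\cap B(y,t)$. Then integrate in $x$ and $y$, using \eqref{eq:vol}.

For $r>t$ we use the geodesic flow, as in \cite{BIK}. Let $\hat v=v\circ T$, and let $\omega(h)$ be the $L^2$ norm of $\hat v(\exp_x(h\xi))-\hat v(x)$ on the unit tangent bundle. The flow preserves the Liouville measure, so $\omega(ih)\le i\,\omega(h)$ for positive integers $i$.

If $|Tx-Ty|\le r$, the geodesic distance satisfies $d_\M(x,y)\le C_4r$, with $C_4\ge1$. The Jacobian of the exponential map is bounded above on bounded sets. Hence
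\[
E_r(v)\le C\int_0^1\omega(C_4rh)^2h^{k-1}\dd h .
\]
Choose an integer $i\le Cr/t$ such that $t'=C_4r/i$ lies in $[ct,t/2]$ and is less than half the injectivity radius. At this scale the Jacobian is also bounded below, so
\[
E_r(v)\le Ci^2\int_0^1\omega(t'h)^2h^{k-1}\dd h\le Ci^2t^{-k}\iint_{d_\M(x,y)\le t'}(\hat v(x)-\hat v(y))^2\dd p\dd p\le Ci^2E_t(v).
\]
The last step uses $t'+2\ell\le t$. This proves \eqref{eq:scales}.

Write $\min\{R(h),R(4\ell)\}=\int\mathbf 1_{h\le t}\dd\nu(t)$, where $\nu$ is a finite measure on $[4\ell,1]$. This kernel lies between $R/A_0$ and $R$. By \eqref{eq:scales},
\[
2\E(v)\ge\int t^kE_t(v)\dd\nu(t)\ge cE_r(v)\int t^k\min\{1,t^2/r^2\}\dd\nu(t)\ge c\,\psi(r)E_r(v),
\]
which is the first inequality in \eqref{eq:poincare}.

For the second, let $4\ell\le t\le1$. By Jensen's inequality, \eqref{eq:vol} and the monotonicity of $t^2\psi(t)$,
\[
\big|\langle v\rangle_{B(x,t)}-\langle v\rangle_{B(x,2t)}\big|^2\le Ct^{-k}E_{\min\{3t,1\}}(v)\le\frac{C\,\E(v)}{t^k\psi(t)} .
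\]
Apply this with $t=2^jr$ until the ball is all of $\M$. We have $t^k\psi(t)\ge2^{j(k-2)}r^k\psi(r)$ and $k\ge3$, so the square roots form a convergent geometric series. This gives the second inequality in \eqref{eq:poincare}.

To prove \eqref{eq:sums}, first let $r\ge\ell$. For $j\ge1$ with $2^jr<1$, the annulus $2^jr<|x-y|\le2^{j+1}r$ contributes at most
\[
C(2^jr)^kF(2^jr)\,g(2^{j+1}r)\le C\int_{2^{j-1}r}^{2^jr}F(t)g(t)\,t^{k-1}\dd t .
\]
Summing over $j$ gives the claim. For $r\le\ell$, use the bound with $r=\ell$ and add the ball $B(x,2\ell)$. By Assumption \ref{as:kernel}, this ball contributes at most $C\ell^kF(0)g(2\ell)\le C\int_\ell^{2\ell}Fg\,t^{k-1}\dd t$. The proof is complete.

\section{Discussion and Future Works}\label{sec:concl}

We have identified the number of labels that WNLL needs, and shown that the degeneracy with finitely many labels comes from the fast decay of the kernel. For Student kernels with $k<\alpha<k+2$ and $4\ell\le\delta\to0$, the weight $\mu\sim|P|/|S|$ proposed in \cite{SOZ} works at every labeling rate. It gives a continuous interpolant when $m$ is fixed, and a consistent one on $\DD$ whenever $m\to\infty$.

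The sparse system (B) with $\alpha=k+2$ has the same property. Theorem \ref{thm:labels} applies to it, with $\Lambda\asymp m^{2/k}$ for $m\le\delta^{-k}$ and $\Theta(\e)\le C\log(1/\e)$. Taking $\e=m^{-1/k}$ gives
\[
\EE\,\Err\le Cm^{-1/k}\sqrt{\log2m},
\]
which is within a logarithmic factor of the spacing of the labels.

Several questions remain. Theorem \ref{thm:labels} measures the error in $L^1$ on the labeled region, and a two-sided estimate in the maximum norm would be of interest. The constants in Theorem \ref{thm:finite} depend on the label set, and we do not claim that its rates are sharp. The case $k=2$ is not covered. Finally, a heavy tail in the ambient distance lets a label act across gaps between clusters. Replacing $|x-s|$ in $K$ by the distance along the graph should prevent this, and it would be useful to extend the analysis to that model.

\end{document}
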